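# A Shape-Independent Borda–Carnot Lower Bound for Stationary Navier–Stokes Flow at Small Viscosity: Plane Channels, Pipe Contractions and Axisymmetric Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider stationary Navier–Stokes flow, with no-slip walls and no force, through a bounded Lipschitz junction between straight ducts, one of which is the inlet. The objective is the dissipation in excess of that of Poiseuille flow. Take two plane channels with mean velocities $U_0\neq U_1$, whose lengths are at least the Reynolds number. We prove that every solution has excess dissipation at least $c(U_0-U_1)^2$, once the viscosity is below a threshold that depends on the junction. The constant $c$ depends only on a bound for the ratio of the widths and on the Lipschitz constant of the walls. It does not depend on the viscosity, the inflow and outflow conditions, or the rest of the shape. The same bound holds for every flow through a contraction between round pipes, and for axisymmetric or uniformly bounded flows through an expansion. A positive bound also holds for every planar branching. The main tool is an estimate of the flux of total head through a no-slip wall, uniform in the viscosity.

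*2020 Mathematics Subject Classification:* 35Q30, 76D05, 49Q10.

*Keywords:* Navier–Stokes equations, shape optimization, vorticity, head loss, Leray's problem.

## Introduction

Many shape design problems for viscous fluids take the dissipation or the squared vorticity of a stationary flow as their objective. Kasumba and Kunisch [13] reduce vortices in a channel, Henrot and Privat [12] study the dissipation in a pipe, and Dapogny et al. [5] compute optimal ducts. Simon and Notsu [17] maximize $\int|\nabla\times u|^2$ over the obstacles in a channel with a convective outflow condition. These works concern existence, optimality conditions and computation. They leave open how much of the objective the shape can control when the viscosity is small.

Hydraulics suggests an answer. By the Borda–Carnot formula, a sudden enlargement that lowers the mean velocity from $U_0$ to $U_1$ costs the head $\frac12(U_0-U_1)^2$, however small the viscosity. The classical derivation [3, Section 5.15] assumes uniform velocity profiles and a particular pressure on the step. It says nothing about a junction that has been designed to avoid the loss.

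In this paper we bound the loss from below for all designs at once. A bounded core, which may contain obstacles, joins straight ducts of length $L$. The inlet has unit cross-section and unit flux, so that $1/\nu$ is the Reynolds number. We consider the functional
$$
\mathcal E_L=\int_{\rm core}|\nabla u|^2\,dx+\int_{\rm ducts}|\nabla(u-P)|^2\,dx ,
$$
where $P$ is Poiseuille flow. If the ducts are infinite and $\mathcal E_\infty$ is finite, then $\mathcal E_\infty$ is the vorticity integral of [17] with its Poiseuille part removed, and $\nu\mathcal E_\infty$ is the head loss.

Our main result, Theorem 2.1, concerns two plane channels or two round pipes. It states that
$$
\mathcal E_L\ \ge\ c\,(U_0-U_1)^2\min\{L,1/\nu\}\qquad (L\ge2)
$$
for every solution, when $\nu$ is below a threshold that depends on the junction. The constant $c$ depends only on the Lipschitz constant of the walls and on a bound for the ratio of the cross-sections. In particular, one constant serves for all $C^1$ junctions between the given ducts. Nothing else is assumed in the plane or for a three-dimensional contraction. For a three-dimensional expansion we assume either axial symmetry or a bound on the velocity, on which $c$ then depends. Theorem 2.2 covers all planar branchings of one inlet, and some three-dimensional ones. No condition is imposed at the ends of the ducts, so the Dirichlet, do-nothing and convective conditions are all included.

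For infinite ducts this is the setting of Leray's problem. Amick [1] solved it for small flux. Ladyzhenskaya and Solonnikov [16] constructed solutions for every flux, whose convergence to Poiseuille flow is guaranteed for small flux; see [9] for recent work. The only earlier lower bounds that we know in this setting come from Helmholtz's principle that Stokes flow dissipates least (compare [7]). They give a head loss of order $\nu$, whereas ours is of order one. Dissipation that persists as $\nu\to0$ is known for flows with suction through a wall [6], for specially constructed forces [4], and, in energy or enstrophy, for a hydrostatic model [2]. Here the walls are fixed and impermeable, and there is no force.

The proof uses the total head $\Phi=p+\frac12|u|^2$, which satisfies
$$
u\cdot\nabla\Phi-\nu\Delta\Phi=-\nu|\nabla\times u|^2. \tag{0.1}
$$
This equation is central in the work of Gilbarg and Weinberger [10] and of Korobkov, Pileckas and Russo [15]. It suggests that, when the dissipation is small, the variance of $\Phi$ across the stream cannot grow. But Poiseuille flow has a larger variance in a narrower duct.

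The difficulty is that $\Phi$ has no useful boundary condition, and no bound on $u$ uniform in $\nu$ is available. We show that, after a local averaging of $\Phi$, the wall acts as a source whose mass is bounded by the dissipation next to it. That this dissipation governs the effect of a wall goes back to Kato [14]. Our choice of a local scale follows the method of Vasseur and Yang [18] and Yang [19], who obtained weak-type trace estimates for time-dependent flows. The stationary scaling gives the $L^1$ estimate that we need.

We prove no upper bound, and we do not claim that the excess dissipation stays in a bounded region as $\nu\to0$. For a compact obstacle in a straight channel, as in [17], we have $U_0=U_1$ and obtain nothing. No positive shape-independent loss exists for those ducts, since the empty channel is admissible.

Section 1 introduces the admissible domains and the objective functional. Section 2 states the lower bounds and derives them from a variance inequality, which is proved in Section 3. Section 4 contains concluding remarks. The wall estimate is proved in the Appendix.

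## 1. Preliminaries

### 1.1. Governing equations and admissible domains

Let $d\in\{2,3\}$ and $N\ge1$. The *duct data* are cross-sections $\Sigma_0,\dots,\Sigma_N$ and outward fluxes $Q_0<0<Q_1,\dots,Q_N$ with sum zero. Each $\Sigma_j$ is a bounded interval if $d=2$, and a bounded smooth planar domain if $d=3$. The mean velocities are $U_j=|Q_j|/|\Sigma_j|$. We choose units in which $|\Sigma_0|=1$ and $Q_0=-1$, so that $U_0=1$.

**Definition 1.1.** Let $M\ge1$. The set $\mathcal O_M$ of admissible junctions consists of the connected open sets $\Omega\subset\mathbb R^d$ with the following properties.

- **(H1)** $\Omega$ is the disjoint union of a bounded *core* $\Omega_c$ and of *ducts* $\Pi_0,\dots,\Pi_N$. In its own Cartesian coordinates, $\Pi_j=\{(s,y):s>0,\ y\in\Sigma_j\}$, and its lateral boundary lies in $\partial\Omega$.
- **(H2)** There is $r_0>0$ such that, for each $x\in\partial\Omega$ and in suitable coordinates, $\Omega\cap B(x,r_0)$ is the part of $B(x,r_0)$ above the graph of an $M$-Lipschitz function.

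The radius $r_0$ may depend on $\Omega$. Thus $\mathcal O_1$ contains every junction of class $C^1$, whatever its size and topology.

We set $s=0$ in the core. We write $\Omega_L=\{x\in\Omega:s<L\}$, and $\Gamma_L=\partial\Omega\cap\overline{\Omega_L}$ for its wall.

**Definition 1.2.** A *flow in* $\Omega_L$ is a pair $(u,p)\in H^1(\Omega_L)^d\times L^2(\Omega_L)$ such that, in the sense of distributions and traces,
$$
\left\{\begin{aligned}
-\nu\Delta u+(u\cdot\nabla)u+\nabla p&=0,\quad \operatorname{div}u=0&&\text{in }\Omega_L,\\
u&=0&&\text{on }\Gamma_L,\\
\textstyle\int_{\Sigma_j}u_s(s,y)\,dy&=Q_j&&\text{for }0<s<L .
\end{aligned}\right. \tag{1.1}
$$
Here $u_s$ is the axial component. A flow in $\Omega_\infty=\Omega$ is a pair that is a flow in every $\Omega_L$.

Flows exist for every $\nu>0$. For finite $L$ one may prescribe Poiseuille profiles at the ends [11, Chapter IV]; for $L=\infty$ see [16]. We write $\omega=\nabla\times u$ and always take $\nu\le1$.

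The letters $c,C$ denote positive constants that depend only on $M$, the duct data, and the quantities $\phi$ and $\Lambda$ introduced below. The constants $C_\Omega$ and $\nu_0$ may depend on $\Omega$ as well. None of them depends on $\nu$, $L$ or the flow.

We use two standard facts.

- **Pressure estimate** [8, Section III.3]. On a bounded Lipschitz domain $O$ we have $\|q-\bar q\|_{L^2(O)}\le C(O)\|\nabla q\|_{H^{-1}(O)}$, where $\bar q$ is the mean. If $O$ is star-shaped with respect to a ball, the constant depends only on $\operatorname{diam}O$ and the radius of that ball.
- **Interior regularity** [8, Section IX.5]. Flows are smooth in the interior. If $\nu=1$, then $u$, $p$ and their derivatives at the centre of a ball are bounded in terms of its radius and of $\|u\|_{H^1}+\|p\|_{L^2}$ on it. This follows by iterating the interior Stokes estimates, and needs no smallness since $d\le3$.

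### 1.2. The objective functional and the head loss

Poiseuille flow in $\Pi_j$ is $P_j=w_j(y)e_s$, where
$$
-\Delta w_j=G_j\ \text{ in }\Sigma_j,\qquad w_j=0\ \text{ on }\partial\Sigma_j,\qquad \int_{\Sigma_j}w_j\,dy=Q_j ,
$$
and $G_j$ is a constant. Its pressure is $-\nu G_js$, and its kinetic head is $B_j=\frac12w_j^2$. We denote by $\langle\cdot\rangle_j$ and $\operatorname{Var}_j$ the mean and variance for the probability measure $Q_j^{-1}w_j\,dy$.

Without an index, $P,w,G,B$ take these values in the ducts and vanish in the core. We put $\ell=\nu Gs$ and $v=u-P$. Gradients of such piecewise defined functions are taken separately in the core and in each duct. The objective functional is
$$
\mathcal E_L=\int_{\Omega_L}|\nabla v|^2\,dx .
$$
On almost every cross-section, $\int\nabla P:\nabla v\,dy=G_j\int v_s\,dy=0$. Hence
$$
\int_{\Sigma_j}|\nabla u|^2\,dy=G_jQ_j+\int_{\Sigma_j}|\nabla v|^2\,dy. \tag{1.2}
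$$
So $\nu\mathcal E_L$ is the total dissipation $\nu\int_{\Omega_L}|\nabla u|^2$ minus the Poiseuille dissipation of the ducts.

A *block* is a set $K=(k,k+1)\times\Sigma_j\subset\Omega_L$, with $k\ge0$ an integer. We put $e_K=\int_K|\nabla v|^2$, and let $c_K$ be the mean of $p+\ell$ over $K$.

**Lemma 1.3.** *Every block satisfies $\|v\|_{L^4(K)}\le C\sqrt{e_K}$ and*
$$
\|\Phi+\ell-B-c_K\|_{L^2(K)}\le C(\sqrt{e_K}+e_K).
$$

*Proof.* Since $v$ vanishes on the wall, the first bound follows from the Poincaré and Sobolev inequalities. In $K$ we have
$$
\nabla(p+\ell)=\nu\Delta v-\operatorname{div}(P\otimes v+v\otimes P+v\otimes v).
$$
The pressure estimate gives $\|p+\ell-c_K\|_{L^2(K)}\le C(\sqrt{e_K}+e_K)$. Finally, $\Phi-B=p+wv_s+\frac12|v|^2$. ∎

Fix a smooth nonincreasing function $\zeta_0$, equal to $1$ on $(-\infty,\frac14]$ and to $0$ on $[\frac34,\infty)$. Suppose that one block $K_j=(k_j,k_j+1)\times\Sigma_j$ is chosen in each duct. The *associated cutoff* $\zeta$ equals $1$ in the core and $\zeta_0(s-k_j)$ in $\Pi_j$. Primes on $\zeta$ denote derivatives in $s$.

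**Proposition 1.4.** *Let $(u,p)$ be a flow in $\Omega$ with $\mathcal E_\infty<\infty$. Then $c_K$ has a limit $p_j$ as $K$ tends to infinity in $\Pi_j$, and*
$$
\nu\mathcal E_\infty=p_0+\langle B_0\rangle_0-\sum_{j=1}^NQ_j\big(p_j+\langle B_j\rangle_j\big), \tag{1.3}
$$
$$
\mathcal E_\infty=\lim_{L\to\infty}\int_{\Omega_L}\big(|\omega|^2-|\nabla\times P|^2\big)\,dx. \tag{1.4}
$$

*Proof.* We test (1.1) with $\zeta u$. By (1.2) and the identity $\int_0^\infty s\zeta'\,ds=-\int_0^\infty\zeta\,ds$,
$$
\nu\int\zeta|\nabla v|^2=\int\zeta'u_s(\Phi+\ell)-\nu\int\zeta'\,u\cdot\partial_sv .
$$
As all $k_j\to\infty$ we have $e_{K_j}\to0$. By Lemma 1.3, the right-hand side is then $-\sum_{j=0}^NQ_j(c_{K_j}+\langle B_j\rangle_j)+o(1)$. The $k_j$ can be varied independently, so each $c_{K_j}$ converges and (1.3) follows.

Since $u$ is solenoidal and vanishes on the wall,
$$
\int\zeta(|\nabla u|^2-|\omega|^2)=\int\zeta''u_s^2=\int\zeta''(u_s^2-w^2)\to0 .
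$$
With (1.2), this gives (1.4) for the smooth cutoff. The integral of $\big||\omega|^2-|\nabla\times P|^2\big|$ over a distant block tends to zero, so the sharp cutoff has the same limit. ∎

The right-hand side of (1.3) is the head loss as defined in hydraulics: the linear pressure law of each duct is extrapolated to its mouth, and the mean kinetic head is added.

### 1.3. Stream functions

We call a flow *axisymmetric* if $d=3$, $N=1$, the ducts are round pipes with a common axis, and $\Omega$ and $u$ are invariant under rotations about it. Swirl is allowed.

Consider a planar or axisymmetric flow in $\Omega_L$, with $2\le L<\infty$, and extend $u$ by zero outside $\Omega$. The field $(u_2,-u_1)$, respectively $2\pi re_\theta\times u$, is curl-free in the complement of the closed tails $\{s\ge L\}$ of the ducts. This complement is simply connected, so the field is a gradient $\nabla\psi$. It belongs to $H^1(\Omega_L)^d$, vanishes on the wall, and satisfies $u\cdot\nabla\psi=0$.

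Let $\psi_j(y)$ be the stream function of $P_j$ that agrees with $\psi$ on the wall of $\Pi_j$. In the plane it agrees on both walls, because the fluxes are equal. The map $\psi_j$ carries $|w_j|\,dy$ to Lebesgue measure on an interval $I_j$ of length $|Q_j|$. We normalize $\psi$ so that $I_0=(0,1)$.

All end sections lie on the outer boundary of $\Omega_L$, and $\psi$ is constant on each piece of that boundary between them. Therefore $I_1,\dots,I_N$ partition $I_0$, up to endpoints.

**Lemma 1.5.** *Let $\phi\in C_c^\infty(\mathbb R)$, $b=\phi(\psi)$ and $b_j=\phi(\psi_j)$. Then $u\cdot\nabla b=0$, every block $K\subset\Pi_j$ satisfies $\|b-b_j\|_{H^1(K)}\le C\sqrt{e_K}$, and*
$$
\int_{\Omega_c}|\nabla b|^2\le C_\Omega\big(1+\sqrt{\mathcal E_L}\big).
$$

*Proof.* The first claim follows from $u\cdot\nabla\psi=0$. In $\Pi_j$, the function $\psi-\psi_j$ vanishes on the wall and its gradient is bounded by $C|v|$. Thus $\|\psi-\psi_j\|_{H^1(K)}\le C\sqrt{e_K}$. The second claim follows, since $\phi$ and $\phi'$ are Lipschitz and
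$$
\nabla(b-b_j)=\phi'(\psi)\nabla(\psi-\psi_j)+\big(\phi'(\psi)-\phi'(\psi_j)\big)\nabla\psi_j .
$$

The function $\Theta(t)=\int_0^t\phi'(\tau)^2d\tau$ is bounded. Let $\zeta$ be the cutoff with all $k_j=0$. Since $\nabla\psi$ vanishes on the wall,
$$
\int\zeta|\nabla b|^2=-\int\Theta(\psi)\operatorname{div}(\zeta\nabla\psi)\le C_\Omega\|u\|_{H^1(\Omega_1)} .
$$
Poincaré's inequality in $\Omega_1$ gives the last claim. ∎

## 2. Lower bounds for all admissible shapes

### 2.1. Statement of the bounds

**Theorem 2.1.** *Let $N=1$, and let the ducts be plane channels or round pipes with $U_1\ne U_0$ and $\Lambda^{-1}\le U_1/U_0\le\Lambda$. There is $c>0$, depending only on $M$ and $\Lambda$, with the following property. For each $\Omega\in\mathcal O_M$ there is $\nu_0>0$ such that, for $\nu\le\nu_0$ and $2\le L\le\infty$,*
$$
\mathcal E_L\ge c\,(U_0-U_1)^2\min\{L,1/\nu\} \tag{2.1}
$$
*for every flow in $\Omega_L$ that satisfies one of these conditions:*

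- *(a) $d=2$;*
- *(b) $d=3$ and $U_1>U_0$;*
- *(c) $d=3$ and the flow is axisymmetric;*
- *(d) $d=3$ and $|u|\le\Lambda$ in $\Omega_L$.*

**Theorem 2.2.** *Suppose that the duct data satisfy one of these conditions:*

- *(a) $d=2$ and $N\ge2$;*
- *(b) $d=3$ and $\sum_{j=1}^NQ_j\operatorname{Var}_j(B_j)>\operatorname{Var}_0(B_0)$.*

*There is $c>0$, depending only on $M$ and the duct data, with the following property. For each $\Omega\in\mathcal O_M$ there is $\nu_0>0$ such that every flow in $\Omega_L$, with $\nu\le\nu_0$ and $2\le L\le\infty$, satisfies $\mathcal E_L\ge c\min\{L,1/\nu\}$.*

**Remark 2.3.** (i) If $L\ge1/\nu$, then (2.1) reads $\nu\mathcal E_L\ge c(U_0-U_1)^2$. By Proposition 1.4, this is the Borda–Carnot law as a lower bound.

(ii) Fix the viscosity at $1$ and let the flux $F$ grow. Dividing the velocity by $F$ gives a flow with $\nu=1/F$. Under the hypotheses of either theorem, a solution of Leray's problem with large flux therefore has excess Dirichlet integral at least a constant times $F^3$. For Stokes flow this integral is proportional to $F^2$.

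(iii) For round pipes, condition (b) of Theorem 2.2 is $\sum_{j\ge1}Q_jU_j^4>U_0^4$. Condition (a) includes a straight channel containing a body of constant thickness that extends to the outlet, whatever the shape of its nose.

Both theorems follow from the next inequality, which is proved in Section 3.

**Theorem 2.4.** *Let $\Omega\in\mathcal O_M$, $\nu\le\nu_0$ and $2\le L<\infty$. A flow in $\Omega_L$ satisfies*
$$
\sigma\sum_{j=0}^NQ_j\operatorname{Var}_j(A_j)\le C\left(\frac{\mathcal E_L}{\min\{L,1/\nu\}}\right)^{1/2}+C_\Omega\,\nu^{1/4} \tag{2.2}
$$
*in each of the following cases:*

- *(I) $\sigma=1$ and $A_j=B_j$;*
- *(II) $\sigma=1$ and $A_j=B_j-\phi(\psi_j)$, where $\phi\in C_c^\infty(\mathbb R)$ and the flow is planar or axisymmetric;*
- *(III) $\sigma=-1$ and $A_j=B_j$, where $d=3$, $N=1$ and $|u|\le\Lambda$.*

### 2.2. Derivation from the variance inequality

Since $\mathcal E_L$ is nondecreasing in $L$, the case $L=\infty$ follows from the case $L=\max\{2,1/\nu\}$. We therefore take $L$ finite.

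*Proof of Theorem 2.1.* The two Poiseuille profiles are similar. In terms of the flux coordinate $t=\psi_j\in(0,1)$, we thus have $B_j=U_j^2\mathsf B(t)$, with a continuous nonconstant function $\mathsf B$ that depends only on $d$. For round pipes $\mathsf B(t)=2(1-t)$, if $t$ is counted from the axis. Let $\kappa>0$ be the variance of $\mathsf B$ on $(0,1)$, and recall that $U_0=1$.

If $U_1>1$, we use case (I). The left-hand side of (2.2) is $\kappa(U_1^4-1)$.

If $U_1<1$ and (d) holds, we use case (III). The left-hand side is $\kappa(1-U_1^4)$.

If $U_1<1$ and (a) or (c) holds, we use case (II). We fix $\phi\in C_c^\infty(\mathbb R)$ whose covariance with $\mathsf B$ on $(0,1)$ is $2\kappa$. The left-hand side is
$$
\operatorname{Var}(U_1^2\mathsf B-\phi)-\operatorname{Var}(\mathsf B-\phi)=\kappa(1-U_1^2)(3-U_1^2).
$$

In every case the left-hand side is at least $\kappa|1-U_1|$. We choose $\nu_0$ so that $C_\Omega\nu_0^{1/4}\le\frac\kappa2|1-U_1|$, and (2.1) follows.

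In the proof of (2.2), the duct data enter $C$ only through the sizes of the cross-sections, the Poincaré, Sobolev and pressure constants of a block, and the $C^2$ norms of the profiles. These are bounded for $\Lambda^{-1}\le U_1\le\Lambda$. So $c$ depends only on $M$ and $\Lambda$. ∎

*Proof of Theorem 2.2.* It suffices to bound the left-hand side of (2.2) from below by a positive number that depends only on the duct data. Under (b), case (I) does this.

Under (a), regard $B_j$ as a continuous function $\mathsf B_j$ of $t=\psi_j\in I_j$. It vanishes at the endpoints of $I_j$ and is positive between them. In case (II) the left-hand side is
$$
\sum_{j=1}^NQ_j\operatorname{Var}_{I_j}(\mathsf B_j-\phi)-\operatorname{Var}_{I_0}(\mathsf B_0-\phi), \tag{2.3}
$$
with variances taken for normalized Lebesgue measure.

One outlet has $I_j=(0,Q_j)$, where $Q_j<1$. On this interval, $\mathsf B_j-\mathsf B_0$ is zero at $t=0$ and negative at $t=Q_j$. Hence (2.3) is positive for $\phi=\mathsf B_0$. The expression is continuous in $\phi\in C[0,1]$, and the intervals can be ordered in only finitely many ways. So a single $\phi\in C_c^\infty(\mathbb R)$, uniformly close to $\mathsf B_0$ on $[0,1]$, makes it positive for every ordering. ∎

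## 3. Analysis of the total head

This section proves Theorem 2.4. We first extend (0.1) up to the wall, and then test it with a convex function of the head.

### 3.1. The head equation up to the wall

A *test function* on $\Omega_T$ is an element of $H^1(\Omega_T)\cap L^\infty(\Omega_T)$ that vanishes near the end sections $s=T$. It need not vanish on the wall. A *source* is a signed measure given by an integrable density on $\Omega_T$ and an integrable density on $\Gamma_T$. We denote its total variation by $\|\cdot\|$.

**Lemma 3.1.** *Let $\Omega\in\mathcal O_M$, $T\ge1$ and $\nu\le\nu_0$. For a flow in $\Omega_{T+1}$, put*
$$
S=\nu\int_{\Omega_{T+1}\cap\{\operatorname{dist}(\cdot,\partial\Omega)<\sqrt\nu\}}|\nabla u|^2\,dx+\nu^{3/2}|\Gamma_{T+1}| .
$$
*There are $H\in C^2(\overline{\Omega_T})$ and a source $m$ such that, for every test function $\varphi$,*
$$
\int\varphi\,u\cdot\nabla H+\nu\int\nabla H\cdot\nabla\varphi+\nu\int|\omega|^2\varphi=\int\varphi\,dm . \tag{3.1}
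$$
*With $C$ depending only on $M$, they satisfy*
$$
\|m\|\le CS,\qquad \|H-\Phi\|_{L^2(\Omega_T)}^2\le C\nu S. \tag{3.2}
$$

The proof is in the Appendix. For the rest of this section we fix a flow as in Theorem 2.4, and set
$$
T=\lfloor\min\{L-1,1/\nu\}\rfloor,\qquad D=\mathcal E_L/T .
$$
Then $T\ge\frac13\min\{L,1/\nu\}$, $\nu T\le1$ and $\nu\mathcal E_L\le D$. The left-hand side of (2.2) is bounded by $C$, so we may assume $D\le1$. In case (II) we take $b$ and $b_j$ from Lemma 1.5. In the other cases we set $b=b_j=0$.

In the ducts, $|\nabla u|^2\le2|\nabla v|^2+C$. The part of the ducts that appears in $S$ has volume at most $CT\sqrt\nu$, and $|\Gamma_{T+1}|\le C_\Omega T$. Hence $S\le2D+C_\Omega\sqrt\nu$. Lemma 1.5 also gives $\nu\int_{\Omega_c}|\nabla b|^2\le C_\Omega\sqrt\nu$.

We now put
$$
\delta=\sqrt D+C_\Omega\nu^{1/4},
$$
with $C_\Omega\ge1$ large enough, and reduce $\nu_0$ so that $\delta\le2$. Then
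$$
S+\nu\int_{\Omega_c}|\nabla b|^2\le C\delta^2,\qquad \nu\sum_{K\subset\Omega_T}\big(\sqrt{e_K}+e_K+\delta\big)\le C\delta . \tag{3.3}
$$
The second bound is the Cauchy–Schwarz inequality, since there are $(N+1)T$ blocks and $\sum e_K\le TD$.

### 3.2. The variance inequality

In all three cases $A_j=B_j-b_j$ is smooth, and $\nabla A_j=0$ on $\partial\Sigma_j$ because $w_j$ vanishes there. Let $X=\nabla A_j$ in $\Pi_j$ and $X=0$ in the core.

**Lemma 3.2.** *Let $\sigma\in\{1,-1\}$, and suppose that $\sigma Q_j<0$ for exactly one index $j$. Let $Z\in H^1(\Omega_T)\cap L^\infty(\Omega_T)$ satisfy*
$$
\sigma\int\varphi\,u\cdot\nabla Z+\nu\int(\nabla Z-X-h)\cdot\nabla\varphi=\int\varphi\,d\mu \tag{3.4}
$$
*for all test functions, where the source $\mu$ and the field $h$ satisfy*
$$
\|\mu\|\le C\delta,\qquad \nu\|h\|_{L^2(\Omega_T)}^2\le C\delta^2 . \tag{3.5}
$$
*Suppose that every block $K\subset\Pi_j\cap\Omega_T$ satisfies*
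$$
\|Z-A_j-c_K\|_{L^2(K)}\le C(\sqrt{e_K}+e_K+\delta). \tag{3.6}
$$
*Then $\sigma\sum_{j=0}^NQ_j\operatorname{Var}_j(A_j)\le C\delta$.*

*Proof.* *Step 1: Choice of the test function.* Each duct has $T$ blocks in $\Omega_T$, so it has one, $K_j$, with $e_{K_j}\le D$. Let $\zeta$ be the associated cutoff, and write $c_j=c_{K_j}$.

Let $j_*$ be the index with $\sigma Q_{j_*}<0$. The hypotheses are unchanged if one constant is added to $Z$ and to all $c_K$. We may therefore assume $c_{j_*}=-\langle A_{j_*}\rangle_{j_*}$.

Choose a smooth convex function $\beta$ such that $\beta(t)=t^2$ for $|t|\le1+\max_j\operatorname{osc}A_j$ and $\beta''$ has compact support. Then $\beta'$, $\beta''$ and $\beta'''$ are bounded.

We take $\varphi=\zeta\beta'(Z)$ in (3.4) and write $Y=\nabla Z-X$. We integrate by parts, using $\operatorname{div}u=0$, the no-slip condition and $X\cdot\nabla\zeta=0$. This gives
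$$
\sum_{j=0}^NJ_j=\int\varphi\,d\mu+\nu\int\beta'(Z)\,h\cdot\nabla\zeta-\nu\int\zeta\beta''(Z)\,(X+Y)\cdot(Y-h), \tag{3.7}
$$
where
$$
J_j=-\int_{K_j}\beta(Z)\,(\sigma\zeta'u_s+\nu\zeta'') .
$$

*Step 2: The right-hand side of (3.7) is at most $C\delta$.* The first two terms are bounded by (3.5). For the third we use $\beta''\ge0$ and
$$
-(X+Y)\cdot(Y-h)\le-X\cdot Y+|X||h|+\tfrac14|h|^2 .
$$
Since $\nu\|X\|_{L^2(\Omega_T)}^2\le C\nu T\le C$, the terms containing $h$ contribute at most $C\delta$.

It remains to treat $-X\cdot Y$, which vanishes in the core. On almost every cross-section, integration by parts in $y$ gives
$$
-\int_{\Sigma_j}\beta''(Z)\,X\cdot Y\,dy=\int_{\Sigma_j}\big(\beta'(Z)\Delta A_j+\beta''(Z)|\nabla A_j|^2\big)\,dy .
$$
The last integral vanishes if $Z$ is replaced by $A_j+c_K$, since the integrand is then $\operatorname{div}(\beta'(A_j+c_K)\nabla A_j)$. As $\beta'$ and $\beta''$ are Lipschitz, the integral is bounded in absolute value by $C\int_{\Sigma_j}|Z-A_j-c_K|\,dy$. We multiply by $\nu\zeta(s)$ and integrate in $s$. By (3.6) and (3.3), the result is at most $C\delta$.

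*Step 3: The left-hand side of (3.7).* The field $v$ has zero flux, so $\int_{K_j}(\sigma\zeta'v_s+\nu\zeta'')=0$. Therefore
$$
\begin{aligned}
J_j-\sigma Q_j\langle\beta(A_j+c_j)\rangle_j
={}&-\int_{K_j}\big(\beta(Z)-\beta(A_j+c_j)\big)(\sigma\zeta'u_s+\nu\zeta'')\\
&-\int_{K_j}\big(\beta(A_j+c_j)-\beta(c_j)\big)(\sigma\zeta'v_s+\nu\zeta'').
\end{aligned}
$$
We use that $\beta$ is Lipschitz, together with (3.6), $\|v\|_{L^2(K_j)}\le C\sqrt D$ and $\nu\le\delta$. Both integrals are then bounded by $C\delta$, however large $c_j$ may be. With Step 2, we obtain
$$
\sum_{j=0}^N\sigma Q_j\langle\beta(A_j+c_j)\rangle_j\le C\delta .
$$

The convex function $t\mapsto\langle\beta(A_j+t)\rangle_j$ has zero derivative at $t=-\langle A_j\rangle_j$. Its minimum is thus $\operatorname{Var}_j(A_j)$. For $j=j_*$ this minimum is attained at $c_j$, and for all other indices $\sigma Q_j>0$. The claim follows. ∎

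*Proof of Theorem 2.4.* Let $H$ and $m$ be given by Lemma 3.1. We apply Lemma 3.2 to
$$
Z=H+\ell-b .
$$
In a block of $\Pi_j$,
$$
Z-A_j-c_K=(H-\Phi)+(\Phi+\ell-B_j-c_K)-(b-b_j).
$$
So (3.6) follows from (3.2), (3.3) and Lemmas 1.3 and 1.5.

*Step 1: Cases (I) and (II).* We have $-\Delta B_j=G_jw_j-|\nabla w_j|^2$, and $\nabla B_j=0$ on the wall. Integration by parts in $y$ gives
$$
\int\nabla B\cdot\nabla\varphi=\int(Gw-|\nabla w|^2)\varphi .
$$
We subtract $\nu$ times this identity from (3.1), and use $u\cdot\nabla b=0$ and $u\cdot\nabla\ell=\nu Gu_s$. The result is
$$
\int\varphi\,u\cdot\nabla Z+\nu\int(\nabla Z-X-h)\cdot\nabla\varphi=\int\varphi\,dm+\nu\int f\varphi , \tag{3.8}
$$
where
$$
\begin{aligned}
h&=\nabla\ell-\nabla(b-b_j),& f&=G_jv_s+|\nabla w_j|^2-|\omega|^2&&\text{in }\Pi_j,\\
h&=-\nabla b,& f&=-|\omega|^2&&\text{in }\Omega_c .
\end{aligned}
$$

Since $|\nabla\times P_j|=|\nabla w_j|$, we have $\int_K|f|\le C(\sqrt{e_K}+e_K)$. Also $\nu\int_{\Omega_c}|f|\le2D$. By (3.2) and (3.3),
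$$
\|m\|+\nu\int|f|\le C\delta .
$$
Lemma 1.5, (3.3) and $|\nabla\ell|\le C\nu$ give $\nu\|h\|_{L^2}^2\le C\delta^2$. Lemma 3.2 with $\sigma=1$ now yields (2.2).

*Step 2: Case (III).* Here $b=0$. We write the momentum equation as $\nu\nabla\times\omega+\omega\times u+\nabla\Phi=0$ and test it with $\varphi u\in H_0^1(\Omega_T)^3$. This gives
$$
-\int\Phi\,u\cdot\nabla\varphi+\nu\int(u\times\omega)\cdot\nabla\varphi+\nu\int|\omega|^2\varphi=0 .
$$
We subtract this from (3.1), using $\int\varphi\,u\cdot\nabla H=-\int Hu\cdot\nabla\varphi$, and obtain
$$
\nu\int(\nabla Z-X-h_1)\cdot\nabla\varphi=\int\varphi\,dm, \tag{3.9}
$$
where
$$
h_1=\nabla\ell+(u\times\omega-X)+\nu^{-1}(H-\Phi)u .
$$
Since $X=P\times(\nabla\times P)$, we have
$$
u\times\omega-X=u\times(\nabla\times v)+v\times(\nabla\times P).
$$
Hence $|u|\le\Lambda$, (3.2) and (3.3) give $\nu\|h_1\|_{L^2}^2\le C\delta^2$.

Twice (3.9) minus (3.8) is equation (3.4) with $\sigma=-1$, the field $2h_1-h$ and the source $m-\nu f\,dx$. As $N=1$, exactly one index has $\sigma Q_j<0$. Lemma 3.2 again yields (2.2). ∎

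## 4. Conclusion

We have bounded the excess dissipation from below, uniformly over the admissible shapes, for each sufficiently small viscosity. Table 1 lists the results for ducts of length at least $1/\nu$. In each row the threshold $\nu_0$ depends on the junction, while $c$ is the same throughout $\mathcal O_M$.

**Table 1.** Lower bounds for junctions with one inlet.

| Ducts | Assumption on the flow | Lower bound for $\nu\mathcal E_L$ |
|---|---|---|
| Two plane channels | None | $c(U_0-U_1)^2$ |
| Planar branching | None | $c$ |
| Round pipes, contraction | None | $c(U_0-U_1)^2$ |
| Round pipes, expansion | Axisymmetric or uniformly bounded | $c(U_0-U_1)^2$ |
| Three-dimensional ducts as in Theorem 2.2(b) | None | $c$ |

For planar junctions with one inlet this settles which duct data force a loss. A positive loss, independent of shape and viscosity, occurs in every case except that of a single outlet as wide as the inlet.

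Three questions remain open here: whether a three-dimensional expansion needs any assumption on the flow, whether a matching upper bound holds, and whether a particular compact obstacle in a straight channel can force a loss of order one.

## Appendix A

*Proof of Lemma 3.1.* We extend $u$ by zero outside $\Omega$. In this proof, $c$ and $C$ depend only on $M$.

By (H2), when $\nu$ is small, two points of $\overline\Omega$ at distance at most $\sqrt\nu$ are joined through $\Omega$ by a path of length at most $C\sqrt\nu$. We choose $\nu_0$ so that $\sqrt{\nu_0}\le r_0$ and the values of $s$ at two such points differ by less than $\frac12$. Let $\Gamma=\Gamma_{T+1/2}$. Then $u\in H^1(B(x,\sqrt\nu))^d$ for every $x\in\Gamma$.

*Step 1: The local scale and a covering.* For $x\in\Gamma$, let $r(x)$ be the largest $r\le\sqrt\nu$ such that
$$
r^{4-d}\int_{B(x,r)}|\nabla u|^2\le\nu^2 . \tag{A.1}
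$$
The left-hand side is continuous and nondecreasing in $r$, and tends to zero with $r$. So $r(x)>0$, and equality holds in (A.1) whenever $r(x)<\sqrt\nu$. The inclusion $B(x',r(x)-|x-x'|)\subset B(x,r(x))$ shows that $r$ is $1$-Lipschitz. In particular it has a positive minimum on $\Gamma$.

Put $a=1/(6M+6)$ and $\rho(x)=ar(x)/8$. Choose a maximal family of points $x_i\in\Gamma$, $i\ge1$, for which the balls $B(x_i,\rho_i/4)$ are disjoint. Here $\rho_i=\rho(x_i)$, and we also write $r_i=r(x_i)$. The family is finite. Since $\rho$ has Lipschitz constant at most $1/96$, it has the following properties.

- The balls $B(x_i,\rho_i)$ cover $\Gamma$.
- If $B(x_i,5\rho_i)$ meets $B(x_k,5\rho_k)$, then $\frac12\le\rho_k/\rho_i\le2$. By comparison of volumes, this happens for at most $C$ indices $k$ when $i$ is fixed.

*Step 2: Summation of the scales.* We claim that
$$
\sum_i\nu^3r_i^{d-4}\le CS. \tag{A.2}
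$$

Consider first the indices with $r_i=\sqrt\nu$. Each of their disjoint balls $B(x_i,\rho_i/4)$ contains a part of $\Gamma_{T+1}$ of measure at least $c\nu^{(d-1)/2}$. These indices therefore contribute at most $C\nu^{3/2}|\Gamma_{T+1}|$.

Go through the remaining balls $B(x_i,r_i)$ in order of increasing radius, and select a ball if it is disjoint from all those already selected. Every one of these balls then meets a selected ball $B(x_k,r_k)$ with $r_k\le r_i$.

Fix a selected ball and an integer $q\ge0$. Consider the balls that meet it and satisfy $2^qr_k\le r_i<2^{q+1}r_k$. Their centres lie within $2^{q+2}r_k$ of $x_k$, and the balls $B(x_i,\rho_i/4)$ are disjoint. So there are at most $C$ of them. Since $d<4$, summation over the indices with $r_i<\sqrt\nu$ gives
$$
\sum_i\nu^3r_i^{d-4}\le C\sum_{k\ \rm selected}\nu^3r_k^{d-4}\sum_{q\ge0}2^{q(d-4)}\le C\nu\sum_{k\ \rm selected}\int_{B(x_k,r_k)}|\nabla u|^2 .
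$$
The last step uses equality in (A.1). The selected balls are disjoint and lie within $\sqrt\nu$ of the wall, so (A.2) follows.

*Step 3: Estimates in one ball.* Fix $i$, and set
$$
\hat u(z)=\frac{r_i}{\nu}\,u(x_i+r_iz),\qquad \hat p(z)=\frac{r_i^2}{\nu^2}\,p(x_i+r_iz).
$$
In suitable coordinates, this pair solves the equations with viscosity $1$ in $B(0,1)\cap\{z_d>g(z')\}$, where $g$ is $M$-Lipschitz and $g(0)=0$. By (A.1), $\|\nabla\hat u\|_{L^2(B(0,1))}\le1$. Since $\hat u$ vanishes on the cone $\{z_d<-M|z'|\}$, its $H^1$ and $L^4$ norms on $B(0,1)$ are at most $C$.

Consider the domain
$$
O=\{z:\ |z'|<a,\ g(z')<z_d<4(M+1)a\}\subset B(0,1).
$$
It contains the fluid part of $B(0,a)$. It is star-shaped with respect to the ball of radius $a$ centred at $(0,3(M+1)a)$. Since $\nabla\hat p=\operatorname{div}(\nabla\hat u-\hat u\otimes\hat u)$, the pressure estimate bounds $\hat p$, minus its mean, in $L^2(O)$ by $C$.

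Let $\Phi_i$ be the mean of $\Phi$ over $\Omega\cap B(x_i,\rho_i)$, a set of measure at least $cr_i^d$. Scaling back, we obtain
$$
\int_{\Omega\cap B(x_i,8\rho_i)}|\Phi-\Phi_i|^2\le C\nu^4r_i^{d-4},\qquad \int_{B(x_i,r_i)}|u|\le C\nu r_i^{d-1}. \tag{A.3}
$$
At points of $\Omega\cap B(x_i,2\rho_i)$ whose distance from $\partial\Omega$ is at least $\rho_i/4$, interior regularity gives
$$
|\nabla^l(\Phi-\Phi_i)|\le C\nu^2r_i^{-2-l},\qquad l=0,1,2 . \tag{A.4}
$$
If $B(x_k,2\rho_k)$ meets $B(x_i,2\rho_i)$, then $B(x_k,\rho_k)\subset B(x_i,8\rho_i)$. In that case (A.3) gives
$$
|\Phi_k-\Phi_i|\le C\nu^2r_i^{-2}. \tag{A.5}
$$

*Step 4: Construction of $H$.* Choose $\chi_i\in C_c^\infty(B(x_i,2\rho_i))$ with $0\le\chi_i\le1$, with $\chi_i=1$ on $B(x_i,\frac32\rho_i)$, and with $|\nabla^l\chi_i|\le Cr_i^{-l}$ for $l\le2$. Put
$$
\eta_i=\chi_i\prod_{k<i}(1-\chi_k),\qquad \eta_0=\prod_k(1-\chi_k),\qquad H=\eta_0\Phi+\sum_{i\ge1}\eta_i\Phi_i .
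$$
The functions $\eta_i$, $i\ge0$, sum to $1$. By Step 1, at most $C$ of them are nonzero on $B(x_i,2\rho_i)$, and there their derivatives of order $l\le2$ are bounded by $Cr_i^{-l}$.

Let $x\in\Omega_T\cap B(x_i,2\rho_i)$ have distance less than $\rho_i/4$ from $\partial\Omega$. A nearest boundary point lies in $\Gamma$, and hence in some $B(x_k,\rho_k)$. Step 1 gives $\rho_i\le2\rho_k$, so $|x-x_k|<\frac32\rho_k$. Thus $\eta_0$ vanishes near $x$.

It follows that $H\in C^2(\overline{\Omega_T})$, and that (A.4) applies on the support of $\eta_0$. We write
$$
H-\Phi_i=\eta_0(\Phi-\Phi_i)+\sum_{k\ge1}\eta_k(\Phi_k-\Phi_i).
$$
Then (A.4) and (A.5) give
$$
|\nabla H|\le C\nu^2r_i^{-3},\qquad |\nabla^2H|\le C\nu^2r_i^{-4}\qquad\text{in }\Omega_T\cap B(x_i,2\rho_i). \tag{A.6}
$$
By convexity, $|H-\Phi|^2\le\sum_{i\ge1}\eta_i|\Phi_i-\Phi|^2$. So (A.3) and (A.2) give $\|H-\Phi\|_{L^2(\Omega_T)}^2\le C\nu S$.

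*Step 5: The source.* By Green's formula, (3.1) holds with
$$
m=\big(u\cdot\nabla H-\nu\Delta H+\nu|\omega|^2\big)\,dx+\nu\,\partial_nH\,d\mathcal H^{d-1}\big|_{\Gamma_T}.
$$
Outside the balls $B(x_i,2\rho_i)$ we have $H=\Phi$, and the density vanishes by (0.1). These balls also cover $\Gamma_T$.

In $B(x_i,2\rho_i)$ the wall has measure at most $Cr_i^{d-1}$. By (A.1), (A.3) and (A.6), each of the four terms of $m$ has mass at most $C\nu^3r_i^{d-4}$ in this ball. Summing with (A.2) gives $\|m\|\le CS$. ∎
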